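# A POLYNOMIAL-TIME INTERIOR-POINT METHOD FOR CHEBYSHEV CONES, WITH A DISCRETIZED UNIVERSAL BARRIER

Claude

*Autonomous unpublished manuscript*

**Abstract.** The universal barrier for the cone of nonnegative functions spanned by a Chebyshev system is the limit of the barriers for discretizations of the interval. We ask how fine the discretization must be. We show that for every continuous Chebyshev system of $n\ge3$ functions, every interior point of the cone, and every $N$ above a constant multiple of $n$, some $N$-point grid reproduces the barrier value to within $O(n^3/N^2)$. The constant is absolute, and for odd $n$ the order cannot be improved. For Hölder continuous systems, a grid with error at most $\delta\le1$ can be found and certified from $O(n^{3/2}\delta^{-1/2})$ point evaluations, up to a logarithmic factor. Given a starting point near the central path, this yields a deterministic interior-point method of polynomial complexity in real arithmetic, whose iterates are feasible on the whole interval.

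**Key words.** Chebyshev system, universal barrier function, semi-infinite programming, inexact interior-point method, cyclic polytope, polynomial complexity

**AMS subject classifications.** 90C51, 90C34, 52A27

## 1. Introduction.

Many semi-infinite optimization problems require a linear combination of $n$ given functions to be nonnegative on an interval. For algebraic and trigonometric polynomials this constraint has a semidefinite representation [15], so interior-point methods (IPMs) apply directly. For a general Chebyshev system no such representation is available. Faybusovich [7] expressed the universal barrier of the resulting cone through a Pfaffian of integrals. Faybusovich and Gekhtman [8] found a closed formula when the interval is replaced by a finite grid, and proved that these discrete barriers converge to the continuous one.

Schurr, O'Leary, and Tits [22] proved that a short-step IPM keeps its iteration bound if the barrier gradient and Hessian are estimated within stated tolerances. They named the discretizations of [8] as a possible source of estimates. Convergence alone does not make this proposal polynomial. The grid size might grow exponentially with $n$ or with the number of digits sought, and an algorithm must recognize an adequate grid without seeing the functions between the nodes.

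In this work we determine how many nodes are needed to approximate the barrier value at a given point. The worst-case error of the best $N$-point grid is of order $n^3/N^2$. The upper bound (Theorem 4.3) holds for $n\ge3$ and $N$ above a constant multiple of $n$. It needs only continuity, and it is uniform up to the boundary of the cone. The matching lower bound (Theorem 4.4) is proved for odd $n$.

We then give a test, based only on the values at the nodes, which certifies that a grid is adequate. For Hölder continuous systems, bisection guided by this test meets the tolerances of [22] with $O(n^{3/2})$ evaluations, up to a logarithmic factor. From a well-centered starting point, the resulting IPM has polynomial complexity (Theorem 4.9). Our lower bound concerns barrier values; we do not prove that the exponent $3/2$ is necessary for the derivatives alone.

To our knowledge, no rate uniform in the system was known for the limit in [8], and no polynomial bound was known for general Chebyshev systems given by point evaluations. Numerical experiments with the continuous barrier are reported in [9]. Papp [17] treats semi-infinite constraints by polynomial interpolation, at a cost that depends on how well polynomials approximate the data. The sampling-based IPMs of [1, 2] apply to general convex sets, but they are randomized and need a membership oracle, which point evaluations do not directly supply. Grids that discretize the uniform norm are surveyed in [5, 13].

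Our problem is instead one of approximating a volume by an inscribed polytope, which for general convex bodies takes exponentially many vertices [6]. We delete vertices one at a time, as in [18], and the Chebyshev property yields an exponent independent of the dimension. The main outside ingredients are a projection inequality [10] and a bound on the zeros of Wronskians [19].

Section 2 collects the necessary properties of Chebyshev systems and their barriers. The algorithm is stated in section 3. In section 4 we prove the rate and then the complexity bound. Applications are given in section 5, and section 6 concludes.

## 2. Notation and preliminaries.

Let $T=[0,1]$ and $n\ge3$. A *Chebyshev system* is a continuous map $a:T\to\mathbb R^n$ such that

$$\det(a(t_1),\dots,a(t_n))>0\qquad\text{whenever } t_1<\dots<t_n.\tag{2.1}$$

Put $p_x(t)=\langle a(t),x\rangle$ and $K=\{x:p_x\ge0\text{ on }T\}$. The cone $K$ is proper, its interior is given by $p_x>0$, and $K^*$ is the conic hull of $a(T)$ [12].

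A *grid* is a set $G=\{0=t_1<\dots<t_N=1\}$ with $N\ge n$. Its points are *nodes*, and the intervals $[t_i,t_{i+1}]$ are its *cells*.

Unless stated otherwise, $x\in\operatorname{int}(K)$ is fixed, and

$$z(t)=a(t)/p_x(t),\qquad z_i=z(t_i),\qquad f(t)=\langle z(t),f\rangle\quad(f\in\mathbb R^n).$$

The curve $z$ satisfies (2.1) and lies in the hyperplane $\langle\cdot,x\rangle=1$. For finite $S\subset T$, we write $z_S$ for the ordered list of the vectors $z(t)$, $t\in S$.

### 2.1. Chebyshev systems.

We use two standard consequences of (2.1); see [12].

- **(C1)** If $f\neq0$, then $f(\cdot)$ has at most $n-1$ zeros, and it cannot be alternately nonnegative and nonpositive at $n+1$ increasing points.
- **(C2)** Every nontrivial linear relation among vectors $z(t)$ has nonzero coefficients of alternating signs at some $n+1$ increasing points.

The next fact is deeper.

**LEMMA 2.1.** *For every grid and every $f$, there are at most $2(n-2)$ indices $j$ with $(f(t_j)-f(t_{j-1}))(f(t_{j+1})-f(t_j))<0$.*

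*Proof.* A linear differential equation of order $n$ is disconjugate if every nontrivial solution has at most $n-1$ zeros, counted with multiplicity. Saldanha, Shapiro, and Shapiro [19, Theorem 1] proved that the Wronskian of two independent solutions of such an equation has at most $2(n-2)$ zeros.

For $\sigma>0$ let $a_\sigma(t)=\int_0^1e^{-(t-r)^2/\sigma}a(r)\,dr$. This is an extended Chebyshev system [12, Chapter I], so its components form a fundamental system of a disconjugate equation. The ratio $f_\sigma=\langle a_\sigma,f\rangle/\langle a_\sigma,x\rangle$ tends to $f(\cdot)$ pointwise as $\sigma\to0$.

Suppose there are $q\ge1$ indices as in the statement. Then $f$ and $x$ are independent, and $q+1$ increments of $f(\cdot)$ alternate strictly in sign. The same is true of $f_\sigma$ for small $\sigma$, so $f_\sigma'$ has at least $q$ zeros. They are zeros of the Wronskian of $\langle a_\sigma,f\rangle$ and $\langle a_\sigma,x\rangle$. □

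### 2.2. The universal barrier and its discretizations.

For finite $H\subset T$ with $|H|\ge n$, let $K_H^*$ be the conic hull of $a(H)$, and let $P_H$ be the convex hull of $z(H)$. Define

$$Z=\int_{K^*}e^{-\langle x,y\rangle}dy,\qquad Z_H=\int_{K_H^*}e^{-\langle x,y\rangle}dy,\qquad F(x)=\log Z,\qquad F_H(x)=\log Z_H.$$

The function $F$ is the universal barrier for $K$ [16, 11]. It is an $n$-logarithmically homogeneous self-concordant barrier [4, section 2.1], and so is $F_H$ for the cone $\{x:p_x\ge0\text{ on }H\}$. We have $Z_H\le Z$, and $Z_H\to Z$ as $H$ becomes dense. The local norms of $F$ are denoted by $\|\cdot\|_{x,F}$ and $\|\cdot\|^*_{x,F}$.

For $S\subset H$ and $t\notin S$, let $\pi_S(t)\in\{0,1\}$ be the parity of the number of points of $S$ to the right of $t$. We call $S$ *even* if $\pi_S=0$ on $H\setminus S$, and *odd* if $\pi_S=1$ there. This is the *type* of $S$.

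An even set is a disjoint union of pairs of adjacent points of $H$, together with $\min H$ if its size is odd. An odd proper subset consists of $\max H$ and a set of this form. Thus the unpaired points depend only on the size and the type.

If $|\Phi|=n-1$, then $\det(z_\Phi,z(t))$ has sign $(-1)^{\pi_\Phi(t)}$. Hence the facets of $K_H^*$ correspond to the even and the odd sets $\Phi$ of size $n-1$ (Gale's evenness condition). A facet is visible from $z(t)$, $t\notin H$, exactly when $\pi_\Phi(t)$ differs from its type. The integral of $e^{-\langle x,y\rangle}$ over the cone spanned by $n$ vectors $z_S$ is $\det z_S$, so

$$Z_{H\cup\{t\}}-Z_H=\sum_{\Phi\text{ visible}}|\det(z(t),z_\Phi)|.\tag{2.2}$$

The next lemma is the discrete formula of [8], in the form that we need.

**LEMMA 2.2.** *Let $G$ be a grid, $m=\lfloor n/2\rfloor$, and $\omega=\sum_{i<N}z_i\wedge z_{i+1}$. Identify $n$-vectors with scalars. Then $Z_G=\omega^m/m!$ for even $n$, and $Z_G=z_1\wedge\omega^m/m!$ for odd $n$.*

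*Proof.* Both expressions expand to the sum of $\det z_S$ over the even sets $S$ of size $n$. This sum equals $Z_H$ when $|H|=n$. If a point $t$ is added to the right of $H$, the new even sets are the sets $\Phi\cup\{t\}$ with $\Phi$ odd. These $\Phi$ are exactly the visible facets, so (2.2) completes the induction. □

Thus $F_G$ is half the log-determinant of $\sum_{i<N}(z_iz_{i+1}^T-z_{i+1}z_i^T)$, bordered skew-symmetrically by $z_1$ when $n$ is odd. Its gradient and Hessian can be computed in a number of operations polynomial in $N$. Their errors are controlled by the error in the value.

**LEMMA 2.3.** *If $F(x)-F_G(x)\le\delta\le1/2$, then*

$$\|F_G'(x)-F'(x)\|^*_{x,F}\le2\sqrt\delta,\qquad (1-20\sqrt\delta)F''(x)\preceq F_G''(x)\preceq(1+20\sqrt\delta)F''(x).$$

*Proof.* Let $y$ have density $e^{-\langle x,y\rangle}/Z$ on $K^*$. Its mean and covariance are $-F'(x)$ and $F''(x)$. Conditioned on $y\in K_G^*$, they become $-F_G'(x)$ and $F_G''(x)$. The complementary event has probability $1-Z_G/Z\le\delta$.

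Let $\|f\|_{x,F}=1$ and $\xi=\langle y+F'(x),f\rangle$. This variable is log-concave with mean $0$ and variance $1$. Hence $\Pr(|\xi|>r)\le e^{1-r}$ [14, Lemma 5.7], and $\mathbb E\xi^4\le24e<66$. Apply the Cauchy–Schwarz inequality to $\xi$ and to $\xi^2-1$ on the complementary event. The conditional expectations then satisfy

$$|\mathbb E_G\,\xi|\le2\sqrt\delta,\qquad |\mathbb E_G\,\xi^2-1|\le2\sqrt{65\delta}.$$

The conditional variance differs from $1$ by at most $2\sqrt{65\delta}+4\delta\le20\sqrt\delta$. □

### 2.3. Two geometric inequalities.

Let $P\subset\mathbb R^d$, $d\ge2$, be a convex body, and let $u,v$ be orthonormal. Denote by $P_u$, $P_v$, and $P_{uv}$ its projections along $u$, along $v$, and along both. Giannopoulos, Hartzoulaki, and Paouris [10] proved that

$$\operatorname{vol}_d(P)\operatorname{vol}_{d-2}(P_{uv})\le\frac{2(d-1)}d\operatorname{vol}_{d-1}(P_u)\operatorname{vol}_{d-1}(P_v).\tag{2.3}$$

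The second inequality is of Crofton type; see [20] for such formulas in normed spaces. Throughout, $C_0=214$.

**LEMMA 2.4.** *Let $y_1,\dots,y_r\in\mathbb R^M$ have unit $\ell_1$-norm. Suppose that for every $\xi$ there are at most $q$ indices $j$ with $\langle\xi,y_j\rangle\langle\xi,y_{j+1}\rangle<0$. Then $\sum_j\|y_{j+1}-y_j\|_1\le C_0q$.*

*Proof.* Let $\xi$ have independent standard Cauchy entries. It suffices to show that $\xi$ separates two unit vectors $y,y'$ with probability at least $\|y-y'\|_1/C_0$. This is clear if $y'=\pm y$.

Otherwise, by John's theorem, their span $E$ carries a Euclidean norm with $|v|\le\|v\|_1\le\sqrt2|v|$. The restriction of $\xi$ to $E$ has characteristic function $e^{-\|v\|_1}$. By Fourier inversion and $\cos r\ge1-r^2/2$, its density at $\zeta$ is at least

$$\frac1{4\pi^2}\Big(\int_Ee^{-\sqrt2|v|}dv-\frac12\int_E(v\cdot\zeta)^2e^{-|v|}dv\Big)=\frac{1-3|\zeta|^2}{4\pi}.$$

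If $\beta$ is the Euclidean angle between $y$ and $y'$, the separating functionals form two sectors of angle $\beta$. Integration over $|\zeta|\le3^{-1/2}$ gives probability at least $\beta/(24\pi)$. Finally, with $e=y/|y|$ and $e'=y'/|y'|$,

$$\|y-y'\|_1\le2\|e-e'\|_1/\|e\|_1\le2\sqrt2\,\beta,$$

and $48\sqrt2\,\pi<C_0$. □

## 3. An interior-point method with adaptive grids.

In this section we state the problem, recall the tolerances of [22], and give a procedure for choosing the grid.

### 3.1. Conic optimization problem.

We consider the pair

$$\inf_x\{\langle c,x\rangle:Ax=b,\ x\in K\},\qquad\sup_{w,s}\{\langle b,w\rangle:A^Tw+s=c,\ s\in K^*\}.\tag{3.1}$$

The system is accessible only through exact evaluations $t\mapsto a(t)$, and arithmetic is exact. Let $\mu=\langle x,s\rangle/n$. The neighborhood $\mathcal N(\theta)$ consists of the strictly feasible triples $(x,w,s)$ with $\|s+\mu F'(x)\|_{x,F}^*\le\theta\mu$.

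*Assumption* 3.1.

(a) The map $A$ is nonzero and onto.

(b) A triple $(x^0,w^0,s^0)\in\mathcal N(0.1)$, with duality measure $\mu_0$, is given.

(c) For a given $n$-point grid $G_0$, some $L$, and some $\gamma\in(0,1]$, the curve $z^0=a/p_{x^0}$ satisfies $\|z^0(t)-z^0(t')\|_0\le L|t-t'|^\gamma$. Here $\|\cdot\|_0$ is the $\ell_1$-norm of the coordinates in the basis $z^0(G_0)$.

Part (c) holds for some $L$ whenever $a$ is Hölder continuous. The algorithm does not need to know $L$ or $\gamma$.

### 3.2. The inexact short step.

Given estimates $F_1$ of $F'(x)$ and $F_2$ of $F''(x)$, the method of [22] adds to $(x,w,s)$ the solution of

$$A\Delta x=0,\qquad A^T\Delta w+\Delta s=0,\qquad\mu F_2\Delta x+\Delta s=-\tau\mu F_1-s.\tag{3.2}$$

**LEMMA 3.2.** *Let Assumption 3.1(a),(b) hold, and let $\tau=1-0.02n^{-1/2}$. Suppose that at each iterate*

$$\|F_1-F'(x)\|^*_{x,F}\le0.005,\qquad0.99F''(x)\preceq F_2\preceq1.01F''(x).\tag{3.3}$$

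*Then all iterates lie in $\mathcal N(0.1)$, and each step multiplies $\mu$ by at most $1-0.01n^{-1/2}$.*

*Proof.* Apply [22, Lemmas 4.6, 4.8, and 4.9] with $\nu=n$, $\theta=0.1$, $\epsilon_1=0.005n^{-1/2}$, and $\epsilon_2=0.01$. In the notation of that paper, substitution gives $\beta_1\le0.127$, $\tau-\underline\delta\le0.026n^{-1/2}$, $\underline\delta\ge0.954$, $\theta_+\le0.06$, and $\bar\delta\le1-0.01n^{-1/2}$. Hence its conditions (4.32a)–(4.32c) hold. □

We will also use the standard inequalities [16]

$$\max_Tp_f/p_x\le\|f\|_{x,F}\le\langle-F'(x),f\rangle\qquad(f\in K).\tag{3.4}$$

*Remark* 3.3. A grid fixed in advance cannot give (3.3) at polynomial cost. Take $a(t)=(1,t,t^2)$, $p_f=1$, and $p_x=(t-t^*)^2+\eta$, where $t^*$ is the midpoint of the widest cell. By (3.4) and its analogue for $F_G$,

$$\|f\|_{x,F}\ge1/\eta,\qquad\|f\|_{x,F_G}\le3\max_G1/p_x\le12N^2.$$

So the Hessian tolerance forces $N=\Omega(\eta^{-1/2})$.

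### 3.3. Choosing the grid.

For a grid $G$ define

$$\|v\|_G=\min\Big\{\sum_j|\lambda_j|:v=\sum_j\lambda_jz_j\Big\}=\max\{\langle v,f\rangle:|f(t_j)|\le1\ \ \forall j\}.\tag{3.5}$$

We have $|\langle v,x\rangle|\le\|v\|_G$ and $\|z_j\|_G=1$, and the norm can only decrease when nodes are added. The *chord* of a cell is $\ell_i=\|z_{i+1}-z_i\|_G$.

> **Procedure Refine**
>
> Input: $x\in\operatorname{int}(K)$ and $h\in(0,1/4]$. Start from $G=G_0$, with all cells active.
>
> (1) For each active cell, compute $\hat\ell_i\in[\ell_i,2\ell_i]$.
>
> (2) Retire the active cells with $\hat\ell_i\le h$. Bisect the others, evaluate $a$ at the new nodes, and declare the halves active.
>
> (3) If no cell is active, return $G$. Otherwise go to (1).

Step (1) uses no new evaluations. It is the linear program (3.5) over a symmetric polytope whose analytic center is the origin, so $O(\sqrt N\log N)$ path-following steps give the required factor of two.

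Our algorithm calls Refine at each iterate and takes the step (3.2) with $F_1=F_G'(x)$ and $F_2=F_G''(x)$.

## 4. Analysis of the discretization.

We first bound the effect of a single node on the barrier (Lemma 4.2), which gives the rate. We then show that short chords certify a small error (Lemma 4.6) and that few chords can be long (Lemma 4.7). The complexity bound follows from these two facts.

### 4.1. The rate of convergence.

For a grid $H$, define a norm by summing over the facets of $K_H^*$:

$$|v|_H=\frac1{Z_H}\sum_\Phi|\det(v,z_\Phi)|.$$

The cones spanned by a node $z_j$ and the facets not containing it tile $K_H^*$. Therefore $|z_j|_H=1$, and so

$$|v|_H\le\|v\|_G\qquad\text{for every grid }G\subset H.\tag{4.1}$$

Define the *edges* and *turns* of $H$ by

$$d_j=z_{j+1}-z_j,\qquad\psi_j=\left|\frac{d_j}{|d_j|_H}-\frac{d_{j-1}}{|d_{j-1}|_H}\right|_H.$$

**LEMMA 4.1.** *For every grid $H$, $\sum_j|d_j|_H\le C_0n$ and $\sum_j\psi_j\le2C_0n$.*

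*Proof.* The map $v\mapsto(\det(v,z_\Phi)/Z_H)_\Phi$ is a linear isometry into $\ell_1$. Apply Lemma 2.4 to the vectors $z_j$, using (C1), and to the vectors $d_j/|d_j|_H$, using Lemma 2.1. □

**LEMMA 4.2.** *Let $H\subset H'$ be grids, and let $t$ be interior to the cell $[t_i,t_{i+1}]$ of $H$. Put $u=z(t)-z_i$ and $v=z_{i+1}-z(t)-\sigma u$, where $\sigma\in\mathbb R$ is arbitrary. Then*

$$Z_{H\cup\{t\}}-Z_H\le Z_{H'}\,|u|_{H'}\,|v|_{H'}.$$

*Proof.* Let $\Phi$ be a facet of $K_H^*$ visible from $z(t)$. If $t_i$ or $t_{i+1}$ were missing from $\Phi$, then $\pi_\Phi$ would have the same value there as at $t$. Hence $\Phi=S\cup\{t_i,t_{i+1}\}$ with $|S|=n-3$.

On $H\setminus\Phi$ we have $\pi_S=\pi_\Phi$, while $\pi_S(t_i)=\pi_S(t_{i+1})\ne\pi_\Phi(t)$. So $S$ has the same type as $\Phi$. The term of $\Phi$ in (2.2) equals $|\det(u,v,z_i,z_S)|$.

We claim that, among the sets $S$ of one type, the simplices $\operatorname{conv}(z_i,z_S)$ have projections along $u,v$ with disjoint interiors. Suppose that those of $S\ne S'$ overlap. Then a positive combination of $z_S$, minus a positive combination of $z_{S'}$, lies in the span of $z_i,z(t),z_{i+1}$. This relation is nontrivial, so (C2) gives an alternating sequence of $n+1$ of its terms.

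Let $E$ be the common set of unpaired points of $S$ and $S'$. Outside $E\cup\{t_i,t,t_{i+1}\}$, each positive term of the sequence lies in a pair of $S$, and each negative term in a pair of $S'$. No point of the relation lies between the two points of a pair, so a pair supplies at most one term of a given sign. The length of the sequence is therefore at most

$$3+|E|+2\cdot\frac{n-3-|E|}2=n.$$

This contradiction proves the claim.

Choose linear coordinates in which $u$ and $v$ are the first two unit vectors and $\langle y,x\rangle=y_n$. This multiplies all determinants by a common factor, which does not affect the assertion. With $d=n-1$ and $P=P_{H'}$,

$$Z_{H'}=d!\operatorname{vol}(P),\qquad Z_{H'}|u|_{H'}=2(d-1)!\operatorname{vol}(P_u),$$

because the projected facets cover $P_u$ twice. The same holds for $v$. By the claim and (2.3), the facets of one type contribute to (2.2) at most

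$$(d-2)!\operatorname{vol}(P_{uv})\le\frac{2(d-1)!}{d}\cdot\frac{\operatorname{vol}(P_u)\operatorname{vol}(P_v)}{\operatorname{vol}(P)}=\tfrac12Z_{H'}|u|_{H'}|v|_{H'}.$$

There are two types. □

**THEOREM 4.3.** *For every Chebyshev system with $n\ge3$, every $x\in\operatorname{int}(K)$, and every $N\ge2C_0n+2$, there is a grid $G$ with $N$ nodes such that*

$$0\le F(x)-F_G(x)\le\frac{3C_0^3\,n^3}{(N-2)^2}.$$

*Proof.* Let $H$ be a grid with $M>N$ nodes. By Lemma 4.1, some interior node $t_j$ satisfies

$$|d_{j-1}|_H+|d_j|_H+\psi_j/2\le3C_0n/(M-2).$$

Apply Lemma 4.2 to the grids $H\setminus\{t_j\}\subset H$, with $u=d_{j-1}$ and $\sigma=|d_j|_H/|d_{j-1}|_H$. Then $|v|_H=|d_j|_H\psi_j$, and the arithmetic–geometric mean inequality gives

$$1-\frac{Z_{H\setminus\{t_j\}}}{Z_H}\le|d_{j-1}|_H|d_j|_H\psi_j\le2\Big(\frac{C_0n}{M-2}\Big)^3\le\frac14.$$

So deleting $t_j$ lowers the barrier by at most $4C_0^3n^3(M-2)^{-3}$.

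Start from a grid with more than $N$ nodes and error at most $C_0^3n^3/(N-2)^2$, and delete nodes in this way until $N$ remain. The result follows from $\sum_{M>N}(M-2)^{-3}\le\frac12(N-2)^{-2}$. □

The lower bound uses the trigonometric curve, in the spirit of Schoenberg's isoperimetric inequality [21].

**THEOREM 4.4.** *For every odd $n\ge3$ and every $N\ge n$, there are a real-analytic Chebyshev system and a point $x\in\operatorname{int}(K)$ such that every grid $G$ with at most $N$ nodes satisfies*

$$F(x)-F_G(x)\ge\frac{n^3}{500N^2}.$$

*Proof.* Let $n=2m+1$ and $g(t)=(e^{\mathrm ikt})_{k=1}^m\in\mathbb R^{2m}$. Take $a=(1,g)$ on $[0,2\pi-\eta]$ with $\eta>0$, and $p_x=1$. Up to a rescaling of the interval and the sign of one component, this is a Chebyshev system.

Adding the closing term from the last node to the first to $\omega$ does not change $z_1\wedge\omega^m$. The closed sum equals $\sum g(t_i)\wedge g(t_{i+1})$. Let $\hat g$ be the $2\pi$-periodic piecewise linear interpolant of $g$ on $G$. Lemma 2.2 gives

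$$Z_G^2=\det\Big(2\int_0^{2\pi}\hat g\,\hat g'^{\,T}dt\Big).\tag{4.2}$$

When $\eta$ and all cell widths tend to zero, (4.2) shows that $Z_G\to Z_\infty:=\prod_{k=1}^m2\pi k$. Hence $\liminf_{\eta\to0}Z\ge Z_\infty$.

The Cauchy–Schwarz inequality for Gram determinants bounds $Z_G^4$ by $\det(2\int\hat g\hat g^T)\det(2\int\hat g'\hat g'^{\,T})$. Let $\hat g_k$ be the $k$th complex component of $\hat g$. Hadamard's inequality, followed by the arithmetic–geometric mean inequality for the real and imaginary parts, yields

$$Z_G\le\prod_{k=1}^m\|\hat g_k\|_{L^2}\|\hat g_k'\|_{L^2}.$$

Clearly $\|\hat g_k\|_{L^2}^2\le2\pi$. Let $\Delta_i$ be the cyclic gaps of $G$. Since $\sin^2r\le r^2/(1+r^2/3)$,

$$\|\hat g_k'\|_{L^2}^2=\sum_i\frac{4\sin^2(k\Delta_i/2)}{\Delta_i}\le k^2\sum_i\frac{\Delta_i}{1+k^2\Delta_i^2/12}\le2\pi k^2\Big(1-\frac{k^2}{3N^2}\Big).$$

The last step uses $k\le N/2$ and the fact that the gaps with $\Delta_i\ge\pi/N$ have total length at least $\pi$. Therefore

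$$\log\frac{Z_\infty}{Z_G}\ge\sum_{k=1}^m\frac{k^2}{6N^2}\ge\frac{m^3}{18N^2}\ge\frac{n^3}{486N^2}.$$

This bound is independent of $G$ and $\eta$, so it suffices to take $\eta$ small. □

### 4.2. Accuracy and cost of the refinement.

The proof of Theorem 4.3 starts from a very fine grid, which an algorithm cannot afford. The next lemma shows that the curve cannot make a large excursion between the ends of a short chord.

**LEMMA 4.5.** *If $\ell_i\le1/4$, then $\|z(t)-z_i\|_G\le4\ell_i$ for all $t\in[t_i,t_{i+1}]$.*

*Proof.* Take an optimal representation $\lambda$ of $z_{i+1}-z_i$ in (3.5), and solve for $z_{i+1}$. This expresses $z_{i+1}$ through $z_i$ and the nodes outside the cell. The coefficients of the outside nodes have $\ell_1$-norm at most $(\ell_i-|\lambda_{i+1}|)/(1-|\lambda_{i+1}|)\le\ell_i$.

Minimize that $\ell_1$-norm and take a basic solution. It uses a set $S$ of at most $n-1$ outside nodes, and of exactly $n-1$ by (2.1). Expand

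$$z(t)=\beta(t)z_i+\sum_{t_j\in S}\lambda_j(t)z_j,\qquad\sigma(t)=\sum_{t_j\in S}|\lambda_j(t)|.$$

Then $\sigma(t_{i+1})\le\ell_i$. Pairing with $x$ gives $|\beta(t)-1|\le\sigma(t)$.

The function $\beta$ vanishes on $S$ and equals $1$ at $t_i$, so by (C1) it is positive on the cell. For each real $r$, the function $\lambda_j-r\beta$ equals $1$ at $t_j$ and vanishes at the other $n-2$ nodes of $S$. So it has at most one zero in the cell. Thus $\lambda_j/\beta$ is monotone there, and it vanishes at $t_i$. It follows that

$$\frac{\sigma(t)}{1+\sigma(t)}\le\frac{\sigma(t)}{\beta(t)}\le\frac{\sigma(t_{i+1})}{\beta(t_{i+1})}\le\frac{\ell_i}{1-\ell_i}.$$

Hence $\sigma(t)\le\ell_i/(1-2\ell_i)\le2\ell_i$. Finally, $\|z(t)-z_i\|_G\le2\sigma(t)$. □

**LEMMA 4.6.** *If every chord of $G$ is at most $h\le1/4$, then $1-Z_G/Z\le C_1nh^2$, where $C_1=1024C_0$.*

*Proof.* Let $H\supset G$ be a grid, and measure vectors in $|\cdot|_H$. By Lemma 4.5 and (4.1), the arc of $z$ over any cell of $G$ has diameter at most $D=8h$.

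Fix such a cell. Let $d_1,\dots,d_r$ be the edges of $H$ inside it, $\Lambda$ the sum of their norms, and $\Psi$ the sum of the turns between them. Insert the nodes of $H$ into the cell from left to right. At the $j$th insertion, Lemma 4.2 applies with

$$u=d_j,\qquad v=d_{j+1}+\dots+d_r-\sigma d_j.$$

The choice $\sigma=0$ gives $|v|_H\le D$. The choice $\sigma=\sum_{k>j}|d_k|_H/|d_j|_H$ gives $|v|_H\le\Lambda\Psi$. So the cell contributes at most $\Lambda\min\{D,\Lambda\Psi\}$ to $(Z_H-Z_G)/Z_H$.

If the turns within a run of consecutive edges sum to at most $1/2$, then $|\sum d_k|_H\ge\frac12\sum|d_k|_H$ over the run, so the run has length at most $2D$. If $\Psi\le1/2$, the contribution is therefore at most $4D^2\Psi$. Otherwise, greedy splitting gives at most $1+2\Psi\le4\Psi$ such runs, and the contribution is at most $8D^2\Psi$.

Summing over the cells and using Lemma 4.1, we obtain $1-Z_G/Z_H\le16C_0nD^2$. Now let $H$ become dense. □

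To count the bisections we need an auxiliary bound of Bernstein type, for which no novelty is claimed. Its proof uses the classical comparison with equioscillating functions [3, 12], arranged like the noncrossing argument of Aubry–Mather theory.

**LEMMA 4.7.** *For every grid, $\sum_i\ell_i\le C_0n$.*

*Proof.* Write $f_i=f(t_i)$. Call $f$ a *wave* if $|f_i|\le1$ for all $i$ and $f$ takes the values $\pm1$ alternately at some $n-1$ nodes.

*Waves are extremal.* Let $v\ne0$ be a combination of $z(t)$ and $z(t')$, with $t<t'$ interior to one cell. Let $\lambda$ and $f$ be optimal in (3.5). The relation $v-\sum\lambda_jz_j=0$ has $n+1$ alternating terms by (C2). Delete two consecutive terms, including any at $t$ and $t'$. This leaves $n-1$ alternating entries of $\lambda$. Since $f_j=\operatorname{sign}\lambda_j$ whenever $\lambda_j\ne0$, the maximizer $f$ is a wave. The set of waves is compact, so by passing to limits, waves also attain the maximum for $v=z_i$ and for $v=z_{i+1}-z_i$.

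*Phases.* Extend the indices to $\mathbb Z$ by $z_{i+N}=(-1)^{n-1}z_i$. Then (2.1) and (C1) hold in every window of $N$ consecutive indices. A wave has increasing indices $u_k$, $k\in\mathbb Z$, with $f_{u_k}=(-1)^k$ and $u_{k+n-1}=u_k+N$. Define its phase by

$$\varphi(i)=2k+1-(-1)^kf_i\in[2k,2k+2]\qquad(u_k\le i\le u_{k+1}).$$

Then $f_i=\chi(\varphi(i))$, where $\chi$ is the $1$-Lipschitz piecewise linear function with $\chi(2k)=(-1)^k$. Replacing $f$ by $-f$ and shifting the labels by one changes $\varphi$ by $\pm2$.

*Phases are ordered.* Let $f\ne f'$ be waves with indices $u_k,u_k'$ and phases $\varphi,\varphi'$. We claim that $\varphi\le\varphi'$ or $\varphi\ge\varphi'$. Put $e=f'-f$, so that $(-1)^ke_{u_k}\le0\le(-1)^ke_{u_k'}$.

Suppose that $u_k<u_k'$ and $u_l>u_l'$, where we may take $k<l<k+n-1$. Then $e$ alternates weakly at the $n+1$ indices

$$u_k,\ u_k',\dots,u_l',\ u_l,\dots,u_{k+n-2},$$

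contrary to (C1). So we may assume that $u_k\le u_k'$ for all $k$.

If the two sequences coincide, then $e_i$ is a multiple of $\det(z_{u_1},\dots,z_{u_{n-1}},z_i)$. Hence $\varphi(i)-\varphi'(i)=(-1)^ke_i$ has one sign.

Otherwise, let $u_k\le i<u_{k+1}$. If $i\le u_k'$, then $\varphi'(i)\le2k\le\varphi(i)$. If $i>u_k'$, then $\varphi(i)-\varphi'(i)=(-1)^ke_i$. Suppose this is negative, and choose $l\in[k+1,k+n-1]$ with $u_l<u_l'$. Then $e$ alternates weakly at the $n+1$ indices

$$i,\ u_{k+1},\dots,u_l,\ u_l',\dots,u_{k+n-1}',$$

again contrary to (C1). The claim follows.

*Embedding in $\ell_1$.* Choose waves $f^1,\dots,f^r$, distinct up to sign, that include up to sign a maximizer for every $z_i$ and every $z_{i+1}-z_i$. Adjust signs and labels so that the mean of each phase over $1\le i\le N$ lies in $[0,2)$, and sort the waves by this mean. Put $f^{r+1}=-f^1$ and $\varphi^{r+1}=\varphi^1+2$.

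By the claim, $\varphi^1\le\dots\le\varphi^{r+1}$, so $\sum_k|f_i^{k+1}-f_i^k|\le2$ for every $i$. Define

$$Jv=\tfrac12\big(\langle v,f^{k+1}-f^k\rangle\big)_{k=1}^r.$$

Then $\|Jz_i\|_1\le1$. Since $f^{r+1}=-f^1$, we also have $\|Jv\|_1\ge\max_k|\langle v,f^k\rangle|$. Hence $\|Jz_i\|_1=1$ and $\|Jz_{i+1}-Jz_i\|_1\ge\ell_i$. Lemma 2.4 and (C1) finish the proof. □

**THEOREM 4.8.** *Let Assumption 3.1(c) hold, let $\delta\in(0,1]$, and put $\kappa=\max_T(p_x/p_{x^0})\cdot\max_T(p_{x^0}/p_x)$. With $h=(\delta/(2C_1n))^{1/2}$, Procedure Refine returns a grid with $F(x)-F_G(x)\le\delta$ after*

$$O\Big(\frac{n^{3/2}}{\gamma\sqrt\delta}\log\frac{nL\kappa}\delta\Big)$$

*evaluations of $a$. The implied constant is absolute.*

*Proof.* Chords of retired cells never increase. At termination, Lemma 4.6 gives $1-Z_G/Z\le\delta/2$, and hence $F(x)-F_G(x)\le\delta$. A bisected cell has $\ell_i>h/2$, so by Lemma 4.7 each round adds at most $2C_0n/h$ nodes.

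It remains to count the rounds. Chords do not change when $x$ is scaled, so assume that $q=p_x/p_{x^0}$ takes values in $[1/\kappa,1]$. Since $z^0=qz$ and $G\supset G_0$, we have $\|\cdot\|_G\le\|\cdot\|_0$. With $v=z^0(t_{i+1})-z^0(t_i)$,

$$q(t_{i+1})(z_{i+1}-z_i)=v-\langle v,x\rangle z_i.$$

Thus $\ell_i\le2\kappa L(t_{i+1}-t_i)^\gamma$. After $k$ rounds the active cells have width at most $2^{-k}$, so all of them are retired once $k\ge\gamma^{-1}\log_2(4\kappa L/h)$. □

### 4.3. Polynomial complexity of the method.

We can now bound the cost of the algorithm of section 3.

**THEOREM 4.9.** *Let Assumption 3.1 hold, and let $0<\varepsilon\le\mu_0/2$. Run the algorithm with $\tau=1-0.02n^{-1/2}$, and with $h$ as in Theorem 4.8 for $\delta=10^{-7}$. Then all iterates are strictly feasible for (3.1), and $\mu\le\varepsilon$ holds after $O(\sqrt n\log(\mu_0/\varepsilon))$ iterations. Each iteration up to that point uses*

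$$O\big(\gamma^{-1}n^{3/2}\log(nL\mu_0/\varepsilon)\big)$$

*evaluations of $a$, and a number of arithmetic operations polynomial in this quantity.*

*Proof.* Theorem 4.8 and Lemma 2.3 give (3.3) at every iterate. Feasibility and the iteration bound then follow from Lemma 3.2.

We must bound $\kappa$ at an iterate $(x,w,s)$ with $\varepsilon<\mu\le\mu_0$. For $f\in K$, membership in $\mathcal N(0.1)$ and (3.4) give

$$\langle s,f\rangle\ge\mu\langle-F'(x),f\rangle-0.1\mu\|f\|_{x,F}\ge0.9\,\mu\max_Tp_f/p_x.$$

The same inequality holds at the initial triple. Since $x-x^0$ is orthogonal to $s-s^0$,

$$\langle s,x^0\rangle+\langle s^0,x\rangle=n(\mu+\mu_0)\le2n\mu_0.$$

Therefore $\max_Tp_{x^0}/p_x\le2n\mu_0/(0.9\mu)$ and $\max_Tp_x/p_{x^0}\le2n/0.9$. So $\kappa\le5n^2\mu_0/\varepsilon$, and Theorem 4.8 gives the evaluation count.

The arithmetic consists of the linear programs in Refine, the differentiation of the formula in Lemma 2.2, and the solution of (3.2). Each is polynomial in the number of nodes. □

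*Remark* 4.10. By Theorem 4.4, the factor $n^{3/2}\delta^{-1/2}$ in Theorem 4.8 is the best possible grid size for odd $n$. This does not show that (3.3) requires $n^{3/2}$ nodes, since Lemma 2.3 ignores cancellation in the derivatives. We have not determined the optimal exponent for (3.3) alone. The constants have not been optimized and are too large for practical use.

## 5. Applications.

We mention three uses of these results.

1. **Exponential sums and fractional powers.** For distinct real $\lambda_j$, the functions $e^{\lambda_jt}$ form a Chebyshev system, and so do the functions $(1+t)^{\lambda_j}$. Assumption 3.1(c) holds with $\gamma=1$. Given a starting point, Theorem 4.9 optimizes over their nonnegative combinations without first approximating them by polynomials.

2. **Generalized moment problems.** The cone $K^*$ consists of the moment vectors $\int a\,d\rho$ of nonnegative measures $\rho$ on $T$. The dual problem in (3.1) thus optimizes a moment under linear constraints on the moments. Both iterates are feasible for the continuous problem, so every iteration gives valid upper and lower bounds on its optimal value.

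3. **Volumes of convex hulls of curves.** Let $g:T\to\mathbb R^d$, $d\ge2$, be a continuous curve that meets every hyperplane at no more than $d$ parameter values. Up to sign, $a=(1,g)$ is a Chebyshev system, and for $p_x=1$ the ratio $Z_G/Z$ is a ratio of volumes. By Theorem 4.3, some $O(d^{3/2})$ points of the curve span at least half the volume of its convex hull. For the Euclidean ball, at least $2^{d-1}$ points are needed [6].

## 6. Conclusion.

At any interior point of a Chebyshev cone with $n\ge3$, a grid of $O(n^{3/2}\delta^{-1/2})$ nodes gives the value of the universal barrier to within $\delta\le1$, and this order is optimal for odd $n$. For Hölder continuous systems, such a grid can be found and certified from point evaluations at the price of a logarithmic factor. With grids chosen in this way and a well-centered starting point, the discretization suggested in [22] becomes a polynomial-time method in real arithmetic.
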